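# Minimax Weight Estimation in High-Dimensional Model Averaging via Corrected Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the optimal model averaging weights when all $K$ candidate models are misspecified and both $K$ and the dimension $p$ may exceed the sample size $n$. Wan, Fang and Jiang (2025) bound the $\ell_1$ error of the cross-validation weights by a multiple of the estimation error of the candidate models. We add a linear correction to their criterion and prove an oracle inequality in which that error is squared. The result covers general smooth losses and needs no sparsity of any inverse Hessian. For $s_u$-sparse candidates and $s_w$-sparse weights with compatibility factor $\phi_n^2$, the rate is
$$\frac{s_w}{\phi_n^2}\Big(\sqrt{\frac{\log K}{n}}+\frac{s_u\log (pK)}{n}\Big).$$
Under explicit conditions on the sparsity levels, we prove a matching minimax lower bound. We also give an example in which uncorrected cross-validation converges at rate $n^{-1/4}$, whereas the corrected weights converge at rate $n^{-1/2}$.

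## 1 Introduction

Model averaging replaces the choice of one model by a convex combination of several fitted models. In the frequentist approach, the weights minimize an estimate of the prediction risk (Hansen, 2007; Ando and Li, 2014). If no candidate is correct, their population target is the vector $w^*$ that best combines the pseudo-true values of the candidates. This paper asks how accurately $w^*$ can be estimated in high dimensions.

The closest work is Wan, Fang and Jiang (2025), hereafter WFJ, which sharpened a bound of He et al. (2023). Suppose that the pseudo-true values are $s_u$-sparse and that $w^*$ is $s_w$-sparse with compatibility factor $\phi_n^2$. Theorem 1 of WFJ bounds the $\ell_1$ error of $J$-fold cross-validation, and their Theorem 2 is a minimax lower bound. The respective orders are
$$\frac{s_w}{\phi_n^2}\sqrt{\frac{s_u\log(pK)}{n}}\qquad\text{and}\qquad\frac{s_w}{\phi_n}\sqrt{\frac{\log(K/s_w)}{n}}.\tag{1}$$
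They differ in the power of $\phi_n$ and in the factor $\sqrt{s_u}$. Other recent work addresses different targets. Yu, Li and Zhang (2026) bound the prediction loss of averaged Lasso estimators, Peng (2026) finds the optimal prediction rates for aggregating affine estimators, and Léonard et al. (2025) average debiased Lasso estimators for inference on coefficients. We know of no improvement of (1).

In this paper, we show that both bounds in (1) can be improved. Shrinkage in the fitted candidates tilts the cross-validation criterion, and we estimate and remove this tilt. The ingredients have the following origins. One-step debiasing comes from Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Liang and Tan (2025) treat dense loadings under misspecification, and Bradic et al. (2019) and Gu et al. (2026) study debiasing when the Riesz representer is hard to estimate. We compute debiasing directions by the potential form of Blackwell's approachability strategy (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2006). Gradient-corrected criteria appear in Shamir et al. (2014) and Jordan et al. (2019), and geometrically growing batches in Frostig et al. (2015). One half of our lower bound uses the sparse mixture argument of Ingster et al. (2010) and Cai and Guo (2017).

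Our main contributions are the following.

1. We prove an oracle inequality for corrected weights in which the candidate error $T_n$ is replaced by $\sqrt{\log K/n}+T_n^{1+\alpha}$. Here $\alpha$ is the Hölder exponent of the second derivative of the loss, so $\alpha=1$ for linear and logistic regression.
2. We show that uncorrected cross-validation does not attain this rate.
3. We resolve the gap in (1).
   - With correlated covariates, we prove a lower bound that matches our upper bound. In particular, $\phi_n^{-2}$ is unavoidable.
   - With orthonormal covariates and disjoint candidates, the setting of the lower bound of WFJ, we attain $\phi_n^{-1}$ in the leading term.

Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

**Notation.** Let $[K]=\{1,\dots,K\}$, $\ell=\log(pK)$ and $\lambda_n=\sqrt{\ell/n}$, where $p,K\ge2$. The sub-gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. Positive constants $c,C$ may change between lines. They depend only on the loss, the constants in the assumptions, $J$ and the tuning constants.

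## 2 Model Averaging via Corrected Cross-Validation

Let $(Y_i,X_i)$, $i\in[n]$, be independent copies of $(Y,X)$ with $X\in\mathbb R^p$. Let $L(y,t)$ be a loss, convex in $t$, with derivatives $L'$ and $L''$ in $t$. Put
$$\mathcal R(\beta)=\mathbb EL(Y,\langle\beta,X\rangle),\qquad H(\beta)=\mathbb E\big[L''(Y,\langle\beta,X\rangle)XX^\top\big].$$

### 2.1 Model Averaging Estimation

Candidate $k$ uses a deterministic index set $\mathcal A_k\subseteq[p]$. Its pseudo-true value $\beta^*_{(k)}$ minimizes $\mathcal R$ over vectors supported on $\mathcal A_k$. Let $B^*=(\beta^*_{(1)},\dots,\beta^*_{(K)})$ and let $\mathcal W^K$ be the probability simplex. The target and the population gradient are
$$w^*\in\arg\min_{w\in\mathcal W^K}\mathcal R(B^*w),\qquad G(w)=B^{*\top}\nabla\mathcal R(B^*w).$$

Fix $J\ge2$, and let $n\ge8$ be a multiple of $2J$. We run the procedure of WFJ on the first half $\mathcal D_0$ of the data, split into equal folds $\mathcal I_1,\dots,\mathcal I_J$. Let $\hat\beta_{(k)}$ be a penalized fit of candidate $k$ on $\mathcal D_0$, supported on $\mathcal A_k$, and let $\hat\beta_{(k)}^{[-m]}$ be the fit without fold $m$. Collect these vectors in matrices $\hat B$ and $\hat B^{[-m]}$, and define
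$$\mathcal L(w)=\frac2n\sum_{m=1}^J\sum_{i\in\mathcal I_m}L(Y_i,\langle\hat B^{[-m]}w,X_i\rangle),\qquad \hat w\in\arg\min_{w\in\mathcal W^K}\mathcal L(w).$$

### 2.2 Correction of the Criterion

Write $e_k=\hat\beta_{(k)}-\beta^*_{(k)}$. To first order, $e_k$ affects the gradient through linear forms $\langle a,e_k\rangle$, where $a=\mathbb E[V(Y,X)X]$ for a known function $V$. To estimate such a form it suffices to find a bounded vector $u$ for which $H(\hat\beta_{(k)})u-a$ is small in every coordinate of $\mathcal A_k$.

Fix a tuning constant $\rho$. Given $k$, $V$ and a fresh batch $(Y_t,X_t)_{t\le M}$, set $\eta=\sqrt{\ell/M}$ and $Z_0=0\in\mathbb R^{\mathcal A_k}$. For $t=1,\dots,M$, compute
$$
\begin{aligned}
z_t&=\sinh(\eta Z_{t-1}),\qquad u_t=\rho z_t/\|z_t\|_2,\\
Z_t&=Z_{t-1}+\big\{V(Y_t,X_t)-L''(Y_t,\langle\hat\beta_{(k)},X_t\rangle)\langle u_t,X_t\rangle\big\}X_{t,\mathcal A_k}.
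\end{aligned}
$$
Here $\sinh$ acts coordinatewise, $0/0=0$, and $u_t$ is extended by zero outside $\mathcal A_k$. The estimate of $\langle a,e_k\rangle$ is
$$\hat D_k(V)=\frac1M\sum_{t=1}^ML'(Y_t,\langle\hat\beta_{(k)},X_t\rangle)\langle u_t,X_t\rangle .$$

For a weight vector $w$, put
$$V_0(Y,X)=L'(Y,\langle\hat Bw,X\rangle),\qquad V_k(Y,X)=L''(Y,\langle\hat Bw,X\rangle)\langle\hat\beta_{(k)},X\rangle.$$
We estimate the $k$-th coordinate of $G(w)$ by
$$\hat G_k(w)=\frac1M\sum_{t=1}^MV_0(Y_t,X_t)\langle\hat\beta_{(k)},X_t\rangle-\hat D_k(V_0)-\sum_{l=1}^Kw_l\hat D_l(V_k).\tag{2}$$

The weights are chosen as follows.

1. From the second half of the data, form disjoint batches $\mathcal D_j$ of size $2^j$, for $j=1,\dots,N$ with $N=\lfloor\log_2n\rfloor-2$. Set $w^{(0)}=\hat w$.
2. For $j=1,\dots,N$, compute $\hat G^{(j)}=\hat G(w^{(j-1)})$ on $\mathcal D_j$, and take
$$w^{(j)}\in\arg\min_{w\in\mathcal W^K}\Big\{\mathcal L(w)+\langle\hat G^{(j)}-\nabla\mathcal L(w^{(j-1)}),w\rangle\Big\}.\tag{3}$$
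3. Return $\tilde w=w^{(N)}$.

Each problem (3) is convex. The procedure does not use $s_u$, $s_w$ or $\phi_n$.

## 3 Theoretical Results

**Assumption 1.** The function $t\mapsto\inf_yL''(y,t)$ is positive and continuous, and $L'(y,\cdot)$ is $L_u$-Lipschitz for every $y$.

**Assumption 2.** $\|X\|_{\psi_2}\le K_x$, $\|L'(Y,0)\|_{\psi_2}\le K_y$ and $\lambda_{\min}(\mathrm{Cov}\,X)\ge\kappa_l>0$.

**Assumption 3.** $\max_k\|\beta^*_{(k)}\|_2\le K_\beta$. There are deterministic numbers $T_n\ge\lambda_n$ and $\pi_n$ such that the following event $\mathcal E$ has probability at least $1-\pi_n$: for every $k$ and every $\beta\in\{\hat\beta_{(k)},\hat\beta_{(k)}^{[-1]},\dots,\hat\beta_{(k)}^{[-J]}\}$,
$$\|\beta-\beta^*_{(k)}\|_2\le T_n,\qquad\|\beta-\beta^*_{(k)}\|_1\le T_n^2/\lambda_n.$$

**Assumption 4.** For some $\alpha\in[0,1]$, $|L''(y,t)-L''(y,t')|\le L_\alpha|t-t'|^\alpha$ for all $y,t,t'$.

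Assumptions 1 and 2 are those of WFJ. To compare the third, let $s_u\ge\max_k\|\beta^*_{(k)}\|_0$ and $h_q=\max_k\|\beta^*_{(k)}\|_q$, and put
$$T_{n,0}=\sqrt{s_u}\,\lambda_n,\qquad T_{n,q}=h_q^{q/2}\lambda_n^{1-q/2}\quad(0<q\le1).$$
Suppose $T_{n,q}\vee\lambda_n\le c$. By a union bound, their Assumption 3 implies ours with
$$T_n=C(T_{n,q}\vee\lambda_n),\qquad\pi_n=C/(pK).\tag{4}$$
Their Proposition 1 shows that, under Assumptions 1 and 2 and the bound $K_\beta$, the Lasso satisfies (4) when its penalty level is a large constant multiple of $\lambda_n$.

Assumption 4 with $\alpha=0$ follows from Assumption 1. It holds with $\alpha=1$ for the quadratic and logistic losses.

### 3.1 Upper Bound

For a nonempty set $S\subseteq[K]$, define
$$\phi^2(S)=\inf\Big\{\frac{|S|\,\|B^*\Delta\|_2^2}{\|\Delta_S\|_1^2}:\ \Delta\in\mathcal W^K-w^*,\ \Delta_S\ne0\Big\}.$$
This equals the compatibility factor of WFJ, because their cone restriction holds on all of $\mathcal W^K-w^*$ by Lemma 2(i).

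**Theorem 1.** *Suppose Assumptions 1–4 hold. There is a constant $\rho_0$ such that, for fixed $\rho\ge\rho_0$ and every $x\in[1,\ell]$, with probability at least $1-\pi_n-Ce^{-x}$,*
$$\|\tilde w-w^*\|_1\le C\frac{|S|}{\phi^2(S)}\Big(\sqrt{\frac{x+\log K}{n}}+T_n^{1+\alpha}\Big)+8\|w^*_{S^c}\|_1\tag{5}$$
*for all optimal weights $w^*$ and all nonempty $S\subseteq[K]$.*

**Remark 1.** Write $\Gamma=|S|/\phi^2(S)$ and $\tau=\|w^*_{S^c}\|_1$. Theorem 1 of WFJ gives the bound $C\{\Gamma T_{n,q}+\tau+(\Gamma\Psi_{n,q}\tau)^{1/2}\}$ for a quantity $\Psi_{n,q}\ge T_{n,q}$, provided $\Gamma\Psi_{n,q}\le c$. Inequality (5) has neither the third term nor the restriction on $S$. For $\alpha=1$ it also has a faster rate.

- Under hard sparsity, $\sqrt{s_u\ell/n}$ becomes $\sqrt{\log K/n}+s_u\ell/n$.
- Under soft sparsity with bounded $h_q$, the rate $(\ell/n)^{1/2-q/4}$ becomes at most $C(\ell/n)^{1/2}$, for every $q\le1$.

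The next result shows that the faster rate requires a change of estimator. Both parts also hold for cross-validation on the full sample, with the same proof.

**Proposition 1.**

*(i) Under Assumptions 1–3, with probability at least $1-\pi_n-C/(pK)$, we have $\|\hat w-w^*\|_1\le C\Gamma T_n+4\tau$ for all $w^*$ and $S$.*

*(ii) Let $L(y,t)=(y-t)^2/2$, $X\sim N(0,I_p)$ and $Y\mid X\sim N(\langle\beta,X\rangle,1)$. Suppose that $\beta_1=\dots=\beta_s=s^{-1/2}$ with $s<p$, that $\beta_p=\sqrt3$, and that the other coefficients vanish. Fit $\mathcal A_1=[p-1]$ and $\mathcal A_2=\{p\}$ by the Lasso with penalty level $A\lambda_n$, where $A$ is a large constant. If $s\to\infty$ and $t_n=A\sqrt s\lambda_n\to0$, then*
$$\|\hat w-w^*\|_1=\{1/4+o_p(1)\}\,t_n.$$

In part (ii), $\phi^2(\{1,2\})=2$. For $p=n^2$ and $s\asymp\sqrt n/\log n$, the error of $\hat w$ has exact order $n^{-1/4}$, while Theorem 1 gives $\|\tilde w-w^*\|_1=O_p(n^{-1/2})$.

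### 3.2 Lower Bound

Consider the quadratic loss. Fix candidate sets $\mathcal A=(\mathcal A_k)$ and a known matrix $\Sigma$ with eigenvalues in $[1/2,3/2]$. For $\|\mu\|_2\le1/4$, let $Q_\mu$ be the centered Gaussian law with
$$\mathrm{Cov}\,X=\Sigma,\qquad\mathbb E[XY]=\mu,\qquad\mathbb EY^2=1.$$
This is a linear model with noise variance in $[7/8,1]$. It satisfies Assumptions 1, 2 and 4 with $\alpha=1$ and absolute constants, and $\|\beta^*_{(k)}\|_2\le1/2$.

Let $\mathcal P(\mathcal A,\Sigma)$ consist of the laws $Q_\mu$ for which $\max_k\|\beta^*_{(k)}\|_0\le s_u$ and $w^*$ is unique, with support $S^*$ satisfying $|S^*|\le s_w$ and $\phi^2(S^*)\ge\phi_n^2$. Define
$$\mathfrak r_n=\min\Big\{1,\ \frac{s_w}{\phi_n^2}\Big(\sqrt{\frac{\log K}n}+\frac{s_u\log p}n\Big)\Big\}.$$

**Theorem 2.** *For each $\iota\in(0,1/2)$ there are constants $c,c_0,C_0>0$ with the following property. If the integers $s_w,s_u$ and the number $\phi_n>0$ satisfy*
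$$4\le s_w\le\frac K2\wedge\frac p{16},\qquad\phi_n^2\le c_0,\qquad C_0(\log K+s_w\phi_n^2)\le s_u\le p^{1/2-\iota},\tag{6}$$
*then there exist $\mathcal A$ and $\Sigma$ such that*
$$\inf_{\bar w}\sup_{Q\in\mathcal P(\mathcal A,\Sigma)}\mathbb P_Q\big(\|\bar w-w^*\|_1\ge c\,\mathfrak r_n\big)\ge\frac13,$$
*where the infimum is over all estimators.*

**Corollary 1.** *Suppose (6) holds and $\log K\lesssim\log p$. For all $\mathcal A$, $\Sigma$ and $x\in[1,\ell]$, the corrected weights with Lasso candidates satisfy*
$$\sup_{Q\in\mathcal P(\mathcal A,\Sigma)}\mathbb P_Q\big(\|\tilde w-w^*\|_1>C\sqrt x\,\mathfrak r_n\big)\le Ce^{-x}.$$
*Hence $\mathfrak r_n$ is the minimax rate for the least favorable $(\mathcal A,\Sigma)$.*

Indeed, the bound is trivial when $\mathfrak r_n\ge c$. Otherwise $s_u\ell/n$ is small, and it follows from (4) and (5).

The proof of Theorem 2 uses correlated covariates and overlapping candidates. The lower bound of WFJ uses orthonormal covariates and disjoint candidates, and in that case a better power of $\phi_n$ is attainable. Let $\hat\mu$ be the average of $X_iY_i$ over the second half of the data, and put
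$$\hat q_k=\big(2\langle\hat\beta_{(k)},\hat\mu\rangle-\|\hat\beta_{(k)}\|_2^2\big)_+,\qquad\check w\in\arg\min_{w\in\mathcal W^K}\sum_k\hat q_k(1-w_k)^2.$$

**Proposition 2.** *Suppose that the loss is quadratic, $\mathbb EXX^\top=I_p$, the sets $\mathcal A_k$ are disjoint, and Assumptions 2 and 3 hold. Let $S^*=\mathrm{supp}(w^*)$. For $x\in[1,\ell]$, with probability at least $1-\pi_n-2e^{-x}$,*
$$\|\check w-w^*\|_1\le C\frac{|S^*|}{\phi(S^*)}\sqrt{\frac{x+\log K}n}+C\frac{|S^*|}{\phi^2(S^*)}T_n^2.$$

WFJ compare their two bounds for bounded $s_u$, $K\asymp p$ and $s_w\lesssim K^{1-c}$. In that regime, under (4), the second term above is at most a constant times the square of the first. Since the error never exceeds 2, Proposition 2 then has the order of their lower bound in (1).

## 4 Concluding Remark

A linear correction of the cross-validation criterion reduces the effect of fitting the candidates from first order to second order, and the resulting rate is minimax optimal. Optimality is proved for hard sparsity, under (6), and in the worst case over candidate sets and designs. The exact rate for an arbitrary given family of candidates remains open. Our results concern the estimation of $w^*$; they do not assert that $\hat B\tilde w$ predicts better than $\hat B\hat w$.

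# Appendix

Appendices A and B prove the propositions and the theorems. They rely on lemmas stated in Appendix C and proved in Appendix D. Throughout,
$$\varepsilon=\sqrt{(x+\log K)/n}+T_n^{1+\alpha},\qquad\Gamma=|S|/\phi^2(S),\qquad\tau=\|w^*_{S^c}\|_1.$$
We assume $\Gamma<\infty$, since otherwise the upper bounds are trivial.

## A Proof of Proposition

### A.1 Proof of Proposition 1

(i) By Lemma 2(iii) we may assume $T_n\le1$. Apply Lemma 3 with $\alpha=0$ and $x=\ell$. Since $\|b(w)\|_\infty\le CT_n$, we obtain $\sup_w\|\nabla\mathcal L(w)-G(w)\|_\infty\le CT_n$.

Let $\Delta=\hat w-w^*$, $r=\|B^*\Delta\|_2$ and $y=r+\tau/\sqrt\Gamma$. Optimality gives $\langle\nabla\mathcal L(\hat w),\Delta\rangle\le0$. Lemma 2 therefore yields
$$\|\Delta\|_1\le2\sqrt\Gamma y,\qquad\kappa r^2\le CT_n\sqrt\Gamma y.$$
As $y^2\le2r^2+2y\tau/\sqrt\Gamma$, we get $y\le CT_n\sqrt\Gamma+2\tau/\sqrt\Gamma$. The claim follows.

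(ii) Here $\beta^*_{(k)}=\beta_{\mathcal A_k}$. The weight $w_1^*$ minimizes $(1-w_1)^2+3w_1^2$, so $w_1^*=1/4$.

Fix a fold and omit its superscript. By (4) and the soft-thresholding formula for the second model,
$$\|e_1\|_2=O_p(t_n),\qquad\lambda_n\|e_1\|_1=O_p(t_n^2),\qquad\|e_2\|_2=O_p(\lambda_n)=o_p(t_n).$$
Let $g$ be the training average of $X_{i,\mathcal A_1}(Y_i-\langle\hat\beta_{(1)},X_i\rangle)$. The Lasso optimality conditions give $\|g\|_\infty\le A\lambda_n$ and $\langle\hat\beta_{(1)},g\rangle=A\lambda_n\|\hat\beta_{(1)}\|_1$. Hence
$$|\langle\beta^*_{(1)},g\rangle-t_n|\le2A\lambda_n\|e_1\|_1=O_p(t_n^2).$$
For the training Gram matrix $\hat\Sigma$, Bernstein's inequality gives $\|(\hat\Sigma-I)\beta^*_{(1)}\|_\infty=O_p(\lambda_n)$. The definition of $g$ then gives
$$\langle\beta^*_{(1)},g\rangle=-\langle\beta^*_{(1)},e_1\rangle+O_p(n^{-1/2}+t_n^2).$$
Thus $\langle\beta^*_{(1)},e_1\rangle=-t_n+o_p(t_n)$.

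Let $f_{ik}$ be the out-of-fold prediction of model $k$ at $X_i$. The unconstrained minimizer of $\mathcal L(w_1,1-w_1)$ is the ratio of the averages of $(Y_i-f_{i2})(f_{i1}-f_{i2})$ and $(f_{i1}-f_{i2})^2$. Within each fold, these averages are within $O_p(n^{-1/2})$ of their conditional means, which are
$$
\begin{aligned}
\langle\beta^*_{(1)},\hat\beta_{(1)}\rangle+\langle e_2,\hat\beta_{(2)}\rangle&=1-t_n+o_p(t_n),\\
\|\hat\beta_{(1)}\|_2^2+\|\hat\beta_{(2)}\|_2^2&=4-2t_n+o_p(t_n).
\end{aligned}
$$
The ratio is $1/4-t_n/8+o_p(t_n)$, and it lies in $[0,1]$ with probability tending to one. ∎

### A.2 Proof of Proposition 2

We may again assume $T_n\le1$. Put $q_k=\|\beta^*_{(k)}\|_2^2$, $\phi=\phi(S^*)$ and $\delta=\sqrt{(x+\log K)/n}\le\sqrt2T_n$. With $\mu=\mathbb E[XY]$ we have $\beta^*_{(k)}=\mu_{\mathcal A_k}$. Thus $w^*$ minimizes $\sum_kq_k(1-w_k)^2$, and
$$2\langle\hat\beta_{(k)},\mu\rangle-\|\hat\beta_{(k)}\|_2^2=q_k-\|e_k\|_2^2.$$
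Bernstein's inequality, conditionally on $\mathcal D_0$, shows that with the stated probability
$$|\hat q_k-q_k|\le C(\sqrt{q_k}\,\delta+T_n^2)\quad\text{for all }k.$$
This implies $q_k\le2\hat q_k+CT_n^2$.

By optimality of $w^*$, there is $v\ge0$ with $q_k(1-w_k^*)\le v$ for all $k$ and equality on $S^*$. In particular $q_k\ge v$ on $S^*$, so $\phi^2\ge v$ by the Cauchy–Schwarz inequality. Consequently $\sqrt{q_k}(1-w_k^*)\le\phi$ for all $k$.

Let $\Delta=\check w-w^*$. The optimality conditions for $\check w$ and $w^*$ give
$$\sum_k\hat q_k\Delta_k^2\le\sum_k(\hat q_k-q_k)(1-w_k^*)\Delta_k\le C(\phi\delta+T_n^2)\|\Delta\|_1.$$
Since $\|\Delta\|_2^2\le\|\Delta\|_1$, a bound of the same form holds for $\|B^*\Delta\|_2^2=\sum_kq_k\Delta_k^2$. Lemma 2(i) gives $\|\Delta\|_1^2\le4|S^*|\,\|B^*\Delta\|_2^2/\phi^2$, which finishes the proof. ∎

## B Proof of Theorem

### B.1 Proof of Theorem 1

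By Lemma 1, we can choose a constant $\rho_0$ such that
$$\kappa\rho_0\ge\|\nabla\mathcal R(\beta)\|_2\vee\|H(\beta)\beta'\|_2\quad\text{for all }\beta,\beta'\in\mathbb B.$$
Let $\nu\in(0,c_1/\sqrt8]$ be a small constant fixed below, where $c_1\le1$ comes from Lemma 4. If $T_n>\nu$ or $T_n\sqrt\Gamma>\nu$, then $\Gamma\varepsilon\ge c\nu^2$ by Lemma 2(iii), and (5) is trivial. So assume
$$T_n\le\nu,\qquad T_n\sqrt\Gamma\le\nu.\tag{B.1}$$

**Step 1: accuracy of the estimated gradients.** Put $\eta_j=\sqrt{\ell/2^j}$. Since $2^N>n/8$, we have $\eta_N\le\sqrt8\lambda_n\le c_1$. Let $j_0$ be the first index $j\ge1$ with $\eta_j\le c_1$. Then $2^{j_0}\le C\ell$, and so
$$2^{-(N-j_0)}\le C\lambda_n^2\le C\varepsilon.\tag{B.2}$$

Fix $j\ge j_0$ and write $i=N-j$. Condition on $\mathcal D_0,\dots,\mathcal D_{j-1}$, and suppose that $\mathcal E$ holds. Put $w=w^{(j-1)}$ and $\theta=\hat Bw$. Lemma 1(iii), with $B=\hat B$ and $F=B^*-\hat B$, gives
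$$G_k(w)=\langle\nabla\mathcal R(\theta),\hat\beta_{(k)}\rangle-\langle\nabla\mathcal R(\theta),e_k\rangle-\sum_lw_l\langle H(\theta)\hat\beta_{(k)},e_l\rangle+O(T_n^{1+\alpha}).$$
The functions $V_0,\dots,V_K$ have bounded sub-gaussian norms, and
$$\mathbb E[V_0X]=\nabla\mathcal R(\theta),\qquad\mathbb E[V_kX]=H(\theta)\hat\beta_{(k)}.$$

Apply Bernstein's inequality to the first term of (2) and Lemma 4 to the others, at level $x'=x+2\log K+i$. There are at most $2K^2$ quantities to control. Use $2^j\ge2^{-i}n/8$, $(x+\log K)/2^j\le2$, $\|e_l\|_1\le T_n^2/\lambda_n$ and $\sum_lw_l=1$. Outside an event of probability $Ce^{-x-i}$, we obtain
$$\|\hat G^{(j)}-G(w^{(j-1)})\|_\infty\le C(1+i)2^{i/2}\varepsilon\le C2^{N-j}\varepsilon.\tag{B.3}$$

Summing over $j$ shows that $\mathcal E$, the conclusion of Lemma 3, and (B.3) for all $j\ge j_0$ hold together with probability at least $1-\pi_n-Ce^{-x}$. This event does not depend on $S$ or $w^*$, and we work on it from now on.

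**Step 2: one iteration.** Define
$$\Delta_j=w^{(j)}-w^*,\qquad d_j=\|\Delta_j\|_1,\qquad r_j=\|B^*\Delta_j\|_2,\qquad y_j=r_j+\tau/\sqrt\Gamma.$$
Then $r_j\le K_\beta d_j$, and $d_j\le2\sqrt\Gamma y_j$ by Lemma 2(i). Optimality in (3) gives
$$\langle\nabla\mathcal L(w^{(j)})-\nabla\mathcal L(w^{(j-1)})+\hat G^{(j)},\Delta_j\rangle\le0.$$
For $j\ge j_0$, substitute Lemma 3 and (B.3), and use Lemma 2(ii):
$$\kappa r_j^2\le C2^{N-j}\varepsilon d_j+\big|\langle b(w^{(j)})-b(w^{(j-1)}),\Delta_j\rangle\big|.\tag{B.4}$$

Put $h=r_j+r_{j-1}$. The matrix $\bar E$ in Lemma 3 satisfies $\|\bar Ev\|_2\le T_n\|v\|_1$. By Lemma 1, the last term of (B.4) is therefore at most
$$CT_n\big\{d_jh+r_j(d_j+d_{j-1})+r_jh^\alpha\big\}.$$
Considering the cases $h\le T_n/\nu$ and $h>T_n/\nu$, and using $T_n\le\nu\le1$, we find
$$T_nh^\alpha\le T_n^{1+\alpha}/\nu+\nu h.$$
Together with (B.1), these bounds turn (B.4) into
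$$\kappa r_j^2\le C(2^{N-j}+\nu^{-1})\varepsilon\sqrt\Gamma\,y_j+C'\nu\,y_j(y_j+y_{j-1}),$$
where $C$ and $C'$ do not depend on $\nu$.

Fix $\nu$ so that $2C'\nu/\kappa\le1/5$. Since $y_j^2\le2r_j^2+2y_j\tau/\sqrt\Gamma$, it follows that
$$y_j\le\tfrac14y_{j-1}+C2^{N-j}\sqrt\Gamma\,\varepsilon+\tfrac52\tau/\sqrt\Gamma.\tag{B.5}$$

**Step 3: conclusion.** Iterate (B.5) from $j_0$ to $N$, starting from $y_{j_0-1}\le2K_\beta+\tau/\sqrt\Gamma$. The series $\sum_i4^{-i}2^i$ converges, so
$$y_N\le2K_\beta4^{-(N-j_0+1)}+C\sqrt\Gamma\,\varepsilon+4\tau/\sqrt\Gamma.$$
By (B.2) and Lemma 2(iii), the first term is at most $C\sqrt\Gamma\varepsilon$. Hence $d_N\le2\sqrt\Gamma y_N\le C\Gamma\varepsilon+8\tau$. ∎

### B.2 Proof of Theorem 2

We take $c_0$ small and $C_0$ large. By (6), $s_u$ and $p$ are then large.

**Step 1: candidates and design.** Label the candidates $0,\dots,K-1$. Let $P$ be the largest power of two not exceeding $s_w-3$, so that $s_w/2\le P+3\le s_w$. Put $K_1=K-1-P$ and $\mathcal F=\{K_1+1,\dots,K-1\}$. Let $r$ be the largest power of two not exceeding $P\wedge(s_u/4)$, and let $d=\lceil257\log K\rceil$.

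By Hoeffding's inequality and a union bound, there is $U\in\{\pm1\}^{d\times K_1}$ whose distinct columns have inner products of absolute value at most $d/8$.

For a sign matrix $A$, let $\mathsf M(A)$ be obtained by stacking $(\mathbf 1+A)/2$ on $(\mathbf 1-A)/2$, where $\mathbf 1$ is the all-ones matrix. Then $\|\mathsf M(A)v\|_2^2\ge\|Av\|_2^2/2$.

Form a 0–1 matrix $M$, with one column per candidate, from three groups of rows. Entries not specified are zero.

- There are $2d$ *code rows*, equal to $\mathsf M(U)$ on columns $1,\dots,K_1$.
- There are $2P$ *padding rows*. On the columns in $\mathcal F$ they form a block-diagonal matrix with $P/r$ blocks $\mathsf M(A_r)$, where $A_r$ is a Hadamard matrix of order $r$.
- There are two *private rows*, labelled $j=1,2$. Row $j$ has a single one, in column $j$.

The covariates consist of two variables $\mathrm x_a,\mathrm x_b$ and, for each row $j$, a variable $\mathrm x_j$ and a block $\mathrm x'_j$. The block has size one, except for the private rows, where it has size $1+D$ with $D=\lfloor p/4\rfloor$. This uses $6+4d+4P+2D\le p$ coordinates. The remaining ones are independent noise.

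All covariates are standard normal, and the only nonzero correlations are $\mathrm{Cov}(\mathrm x_a,\mathrm x_j)=\gamma_j$. We take $\gamma_j=(12g_j)^{-1/2}$, where $g_j$ is the size of the group containing row $j$. Thus $\|\gamma\|_2=1/2$, and $\Sigma$ has eigenvalues in $[1/2,3/2]$.

Candidate 0 contains only $\mathrm x_a$. Candidate $k\ge1$ contains $\mathrm x_b$ and all $(\mathrm x_j,\mathrm x'_j)$ with $M_{jk}=1$. The covariates within each candidate are orthonormal, so $\beta^*_{(k)}=\mu_{\mathcal A_k}$.

**Step 2: prescribing the optimal weights.** Denote the components of $\mu$ by $a,b,\theta_j,\theta'_j$, and put $\omega_j=\theta_j^2+\|\theta'_j\|_2^2$. With $m=Mw$, the risk $\mathcal R(B^*w)$ equals a constant plus
$$f(w_0,m)=\frac{a^2}2(1-w_0)^2+\frac{b^2}2w_0^2+\frac12\sum_j\omega_j(1-m_j)^2+aw_0\sum_j\gamma_j\theta_jm_j.$$
This function is convex, because up to a constant it is $\mathcal R$ composed with an affine map.

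Suppose we are given $w^\circ\in\mathcal W^K$ with $w^\circ_0=1/2$, and numbers
$$0\le\omega_j\le\gamma_j^2/512.\tag{B.6}$$
With $m^\circ=Mw^\circ$, set
$$a=\frac18,\qquad\theta_j=\frac{16\,\omega_j(1-m_j^\circ)}{\gamma_j},\qquad b=\Big\{a^2-4\sum_j\omega_jm_j^\circ(1-m_j^\circ)\Big\}^{1/2}.\tag{B.7}$$
By (B.6), $\theta_j^2\le\omega_j/2$, so we can choose $\theta'_j$ with squared norm $\omega_j-\theta_j^2$. For blocks of size one we take $\theta_j'\ge0$. Also $\sum_j\omega_j\le1/2048$, so $b\ge1/9$ and $\|\mu\|_2\le1/4$.

Differentiation shows that $\nabla f(1/2,m^\circ)=0$. Hence $w^\circ$ is optimal.

Put $\zeta=96\phi_n^2/s_w$. In all hypotheses below, $w^\circ_k=1/(4P)$ for $k\in\mathcal F$, and $\omega_j=\zeta P/r$ on the padding rows. These rows satisfy (B.6), because
$$\zeta P^2/r\le192\max\{\phi_n^2,\ 4s_w\phi_n^2/s_u\}$$
is small by (6). Candidates in $\mathcal F$ have at most $1+2r\le s_u$ covariates.

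For $\Delta\in\mathcal W^K-w^\circ$, the identity $A_r^\top A_r=rI$ and the Cauchy–Schwarz inequality give
$$\|B^*\Delta\|_2^2\ge\frac\zeta2\big(\Delta_0^2+\|\Delta_{\mathcal F}\|_1^2\big)+\sum_{j\text{ code or private}}\omega_j(M\Delta)_j^2.\tag{B.8}$$
The support $S$ of $w^\circ$ will always have $P+3$ elements, and we shall verify that
$$\|\Delta_S\|_1^2\le(48/\zeta)\|B^*\Delta\|_2^2.\tag{B.9}$$
This gives $\phi^2(S)\ge s_w\zeta/96=\phi_n^2$. It also gives uniqueness. Any other optimizer has $B^*\Delta=0$ by strict convexity of $\mathcal R$, so $\Delta=0$ by (B.9) and Lemma 2(i).

**Step 3: the first term of the rate.** Take $\omega_j=\zeta/d$ on the code rows and $\omega_j=0$ on the private rows. Then (B.6) holds, and candidates $1,\dots,K_1$ have sparsity at most $1+2d\le s_u$.

Let $0<\delta\le1/8$. For $k=2,\dots,K_1$, hypothesis $k$ has $w^\circ_1=1/4-\delta$ and $w^\circ_k=\delta$. Let $\mu^{(k)}$ be given by (B.7).

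To verify (B.9), put $\Lambda=d^{-1/2}\|U\Delta_{[K_1]}\|_2$. Take the inner product of $U\Delta_{[K_1]}$ with column $l$ of $U$, and use $\|\Delta\|_1\le2\|\Delta_S\|_1$. This gives $|\Delta_l|\le\Lambda+\|\Delta_S\|_1/4$. Applying it to $l=1$ and $l=k$ yields
$$\|\Delta_S\|_1\le2\big(|\Delta_0|+\|\Delta_{\mathcal F}\|_1+2\Lambda\big).$$
The last sum in (B.8) is at least $\zeta\Lambda^2/2$, so (B.9) follows by the Cauchy–Schwarz inequality.

Between two hypotheses, $m_j^\circ$ changes by at most $\delta$ on the code rows and does not change on the padding rows. On a code row, $\theta_j$ therefore changes by at most $C\zeta\delta/\sqrt d$. So does $\theta'_j$, because $t\mapsto\sqrt{\omega_j-t^2}$ is 1-Lipschitz for $t^2\le\omega_j/2$. Finally, $b$ changes by at most $C\zeta\delta$. Hence
$$\|\mu^{(k)}-\mu^{(l)}\|_2\le C\zeta\delta.$$

The covariance matrices of $(X,Y)$ have eigenvalues in $[1/4,7/4]$. For such centered Gaussian laws, the Kullback–Leibler divergence is at most a constant times the squared Frobenius distance between the covariances. The pairwise divergences for $n$ observations are thus at most $Cn\zeta^2\delta^2$.

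There are $K_1-1\ge K/2+1\ge5$ hypotheses, and their weights are $2\delta$ apart in $\ell_1$. Take
$$\delta=c\min\{1,\ \zeta^{-1}\sqrt{\log K/n}\}$$
with $c$ so small that the divergences are at most $\frac15\log(K_1-1)$. By Fano's inequality, every estimator errs by at least $\delta$ under some hypothesis, with probability at least $1-\frac15-\frac{\log2}{\log5}>\frac13$.

**Step 4: the second term of the rate.** Now take $\omega_j=0$ on the code rows. Put
$$s=s_u-3,\qquad\varrho=\min\Big\{\frac\zeta4,\ \frac{\iota s\log p}{3n}\Big\},\qquad\delta=\frac{7\varrho}{8(2\zeta+\varrho)}<\frac18.$$
The first family of hypotheses has
$$(w_1^\circ,w_2^\circ)=(\tfrac18+\delta,\ \tfrac18-\delta),\qquad(\omega_1,\omega_2)=(\zeta+\varrho,\ \zeta).$$
The second family exchanges the indices 1 and 2. Condition (B.6) holds. The last sum in (B.8) is at least $\zeta(\Delta_1^2+\Delta_2^2)$, so (B.9) holds as well.

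The choice of $\delta$ ensures that
$$(\zeta+\varrho)(\tfrac78-\delta)=\zeta(\tfrac78+\delta).$$
Therefore (B.7) gives a common value $\theta_1=\theta_2=\bar\theta$ in both families, with $\bar\theta^2\le\zeta/2$. By symmetry, $b$ is also the same in both.

In the first family take
$$\theta'_1=\big((\zeta-\bar\theta^2)^{1/2},\,h\big),\qquad\theta'_2=\big((\zeta-\bar\theta^2)^{1/2},\,0\big),$$
where $h\in\mathbb R^D$ has $s$ entries equal to $\sqrt{\varrho/s}$ and all others zero. In the second family exchange the two blocks. All pseudo-true values are $s_u$-sparse. Setting $h=0$ in either family gives the same law, which we call $Q_0$.

Fix one family. Let $W$ denote the $D$ covariates that carry $h$. Let $\xi$ be the residual of $Y$ on all other covariates, divided by its standard deviation $\sigma$, where $\sigma^2\ge7/8$. The joint law of $Y$ and those other covariates does not depend on $h$. The pair $(\xi,W)$ is independent of the other covariates, both components are standard normal, and $\mathrm{Cov}(W,\xi)=h/\sigma$.

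Let $\varphi_h$ be the likelihood ratio with respect to $Q_0$ for one observation. A Gaussian integral gives
$$\mathbb E_0[\varphi_h\varphi_{h'}]=\big(1-\langle h,h'\rangle/\sigma^2\big)^{-1}\le\exp(3\langle h,h'\rangle).$$
Let $\bar Q$ be the mixture of the $n$-sample laws over a uniformly chosen support of $h$. The overlap of two independent supports is hypergeometric. Its moment generating function is bounded by that of a $\mathrm{Bin}(s,s/D)$ variable (Hoeffding, 1963, Theorem 4). Hence
$$1+\chi^2(\bar Q\,\|\,Q_0^{\otimes n})\le\exp\Big(\frac{s^2}De^{3n\varrho/s}\Big)\le\exp(5p^{-\iota})\le\frac{10}9.$$

Each of the two mixtures is thus within total variation distance $1/6$ of $Q_0^{\otimes n}$. Their optimal weights are $4\delta$ apart. By Le Cam's two-point argument, every estimator errs by at least $2\delta$ with probability at least $1/3$ under some hypothesis. Moreover,
$$\delta\ge c\varrho/\zeta\ge c\min\{1,\ \zeta^{-1}s_u\log p/n\}.$$

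The larger of the bounds from Steps 3 and 4 is at least $c\,\mathfrak r_n$. ∎

## C Some Useful Lemmas

Assumptions 1–4 are in force, and $\mathbb B=\{\beta:\|\beta\|_2\le K_\beta+1\}$.

**Lemma 1.** *There is a constant $\kappa>0$ such that the following hold for $\beta,\beta'\in\mathbb B$.*

*(i) $\|L'(Y,\langle\beta,X\rangle)\|_{\psi_2}\le C$, $\|\nabla\mathcal R(\beta)\|_2\le C$ and $\kappa I\preceq H(\beta)\preceq CI$.*

*(ii) $\|H(\beta')-H(\beta)\|_{\rm op}\le C\|\beta'-\beta\|_2^\alpha$, and*
$$\|\nabla\mathcal R(\beta')-\nabla\mathcal R(\beta)-H(\beta)(\beta'-\beta)\|_2\le C\|\beta'-\beta\|_2^{1+\alpha}.$$

*(iii) Suppose the columns of $B$ and $B+F$ lie in $\mathbb B$, and those of $F$ have norm at most $T\le1$. Then, in sup-norm and uniformly over $w\in\mathcal W^K$,*
$$(B+F)^\top\nabla\mathcal R((B+F)w)=B^\top\nabla\mathcal R(Bw)+F^\top\nabla\mathcal R(Bw)+B^\top H(Bw)Fw+O(T^{1+\alpha}).$$

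**Lemma 2.** *Let $w\in\mathcal W^K$ and $\Delta=w-w^*$. Then:*

*(i) $\|\Delta\|_1\le2\|\Delta_S\|_1+2\tau\le2\sqrt\Gamma\|B^*\Delta\|_2+2\tau$;*

*(ii) $\langle G(w),\Delta\rangle\ge\kappa\|B^*\Delta\|_2^2$;*

*(iii) $\Gamma\ge1/(16K_\beta^2)$.*

**Lemma 3.** *Suppose $T_n\le1$ and $x\in[1,\ell]$. Put $\bar E=J^{-1}\sum_m(\hat B^{[-m]}-B^*)$ and*
$$b(w)=\bar E^\top\nabla\mathcal R(B^*w)+B^{*\top}H(B^*w)\bar Ew.$$
*On $\mathcal E$, outside an event of probability $Ce^{-x}$,*
$$\sup_{w\in\mathcal W^K}\|\nabla\mathcal L(w)-G(w)-b(w)\|_\infty\le C\varepsilon.$$

**Lemma 4.** *Fix $\hat\beta_{(k)}\in\mathbb B$ supported on $\mathcal A_k$, and a function $V$ with $\|V(Y,X)\|_{\psi_2}\le C$. Let $a=\mathbb E[VX]$ and suppose $\kappa\rho\ge\|a\|_2$. There is a constant $c_1\in(0,1]$ such that, if $\eta=\sqrt{\ell/M}\le c_1$ and $x'\ge1$, then with probability at least $1-4e^{-x'}$,*
$$|\hat D_k(V)-\langle a,e_k\rangle|\le C\Big\{\sqrt{\frac{x'}M}+\frac{x'}M+\eta\Big(1+\frac{x'}\ell\Big)\|e_k\|_1+\|e_k\|_2^{1+\alpha}\Big\}.$$

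## D Proof of Lemma

We use two standard facts (Vershynin, 2018, Section 2.7). A product of sub-gaussian variables is sub-exponential. A centered variable $\xi$ with bounded sub-exponential norm satisfies $\mathbb Ee^{t\xi}\le e^{Ct^2}$ for $|t|\le c$. Applied conditionally, the second fact gives Bernstein's inequality for martingale differences.

### D.1 Proof of Lemma 1

The upper bounds in (i) follow from $|L'(Y,t)|\le|L'(Y,0)|+L_u|t|$, from $L''\le L_u$, and from Assumption 2.

For a unit vector $v$ and a large constant $A$, the Cauchy–Schwarz inequality and the sub-gaussian tail bound give
$$\mathbb E\big[\langle v,X\rangle^2\mathbf 1\{|\langle\beta,X\rangle|>A\}\big]\le\kappa_l/2.$$
So we may take $\kappa=(\kappa_l/2)\min_{|t|\le A}\inf_yL''(y,t)$.

For (ii), Assumption 4 gives
$$|v^\top\{H(\beta')-H(\beta)\}v|\le L_\alpha\mathbb E\big[|\langle\beta'-\beta,X\rangle|^\alpha\langle v,X\rangle^2\big]\le C\|\beta'-\beta\|_2^\alpha.$$
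The second claim follows by integrating $H$ along the segment from $\beta$ to $\beta'$.

For (iii), apply (ii) with $\beta=Bw$ and $\beta'=(B+F)w$, and note that $\|F^\top H(Bw)Fw\|_\infty\le CT^2$. ∎

### D.2 Proof of Lemma 2

Since $\sum_k\Delta_k=0$,
$$\|\Delta_{S^c}\|_1\le\sum_{k\notin S}(w_k+w_k^*)=-\sum_{k\in S}\Delta_k+2\tau.$$
This proves (i).

For (ii), optimality gives $\langle G(w^*),\Delta\rangle\ge0$, and Lemma 1(i) gives $\langle G(w)-G(w^*),\Delta\rangle\ge\kappa\|B^*\Delta\|_2^2$.

For (iii), fix $k\in S$. Some vertex $w$ of the simplex has $|\Delta_k|\ge1/2$, while $\|B^*\Delta\|_2\le2K_\beta$. ∎

### D.3 Proof of Lemma 3

Fix a fold $\mathcal I_m$, of size $M=n/(2J)$. Condition on its training data, and suppose that the columns of $B=\hat B^{[-m]}$ lie in $\mathbb B$. Put $f_i=B^\top X_i$ and fix $k$. Write
$$L'(Y_i,\langle f_i,w\rangle)f_{ik}=L'(Y_i,0)f_{ik}+\psi_i\big(L_uf_{ik}\langle f_i,w\rangle\big),$$
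where
$$\psi_i(t)=f_{ik}\big\{L'\big(Y_i,t/(L_uf_{ik})\big)-L'(Y_i,0)\big\},$$
with $\psi_i=0$ if $f_{ik}=0$. Each $\psi_i$ is 1-Lipschitz and vanishes at zero.

Let $W_k$ be the supremum over $w\in\mathcal W^K$ of the absolute centered sum of the $\psi_i$ terms. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that, for Rademacher signs $\epsilon_i$, a convex increasing function $\Psi$ and a bounded set of vectors $t$,
$$\mathbb E\Psi\Big(\tfrac12\sup_t\Big|\sum_i\epsilon_i\psi_i(t_i)\Big|\Big)\le\mathbb E\Psi\Big(\sup_t\Big|\sum_i\epsilon_it_i\Big|\Big).$$
Combined with symmetrization, it gives, for $0<s\le c$,
$$\mathbb Ee^{sW_k}\le\mathbb E\exp\Big(4sL_u\max_{l\le K}\Big|\sum_{i\in\mathcal I_m}\epsilon_if_{ik}f_{il}\Big|\Big)\le2Ke^{Cs^2M}.$$

Apply Chernoff's bound to $W_k$ and Bernstein's inequality to the terms $L'(Y_i,0)f_{ik}$, and take a union bound over $k$. Since $x+\log K\le2n$, with conditional probability at least $1-Ce^{-x}$,
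$$\sup_{w\in\mathcal W^K}\Big\|\frac1M\sum_{i\in\mathcal I_m}L'(Y_i,\langle f_i,w\rangle)f_i-B^\top\nabla\mathcal R(Bw)\Big\|_\infty\le C\sqrt{\frac{x+\log K}n}.$$
Now take a union bound over the $J$ folds. On $\mathcal E$, expand $B^\top\nabla\mathcal R(Bw)$ around $B^*$ by Lemma 1(iii), and average over the folds. ∎

### D.4 Proof of Lemma 4

Write $H=H(\hat\beta_{(k)})$ and $\xi_t=Z_t-Z_{t-1}$. Let $\mathbb E_t$ denote expectation given the first $t-1$ observations of the batch. The vector $u_t$ is determined by those observations and has norm at most $\rho$. Each coordinate of $\xi_t$ is therefore conditionally sub-exponential with bounded norm. Moreover,
$$\mathbb E_t\xi_t=(a-Hu_t)_{\mathcal A_k},\qquad\langle z_t,\mathbb E_t\xi_t\rangle\le\|z_t\|_2(\|a\|_2-\kappa\rho)\le0.$$

Let $\Phi_t=\sum_{j\in\mathcal A_k}\cosh(\eta Z_{t,j})$. Taylor's formula gives
$$\cosh(v+h)\le\cosh v+h\sinh v+\tfrac12h^2e^{|h|}\cosh v.$$
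For $\eta\le c_1$ with $c_1$ small, it follows that
$$\mathbb E_t\Phi_t\le\Phi_{t-1}+\eta\langle z_t,\mathbb E_t\xi_t\rangle+C\eta^2\Phi_{t-1}\le(1+C\eta^2)\Phi_{t-1}.$$
Since $\eta^2M=\ell$, we get $\mathbb E\exp(\eta\|Z_M\|_\infty)\le2pe^{C\ell}$. The martingale $Z_M-\sum_t\mathbb E_t\xi_t$ satisfies the same bound, by the conditional moment generating function bound applied to each coordinate.

Put $\bar u=M^{-1}\sum_tu_t$. Markov's inequality for these two vectors shows that, with probability at least $1-2e^{-x'}$,
$$\|(a-H\bar u)_{\mathcal A_k}\|_\infty\le\frac{C(\ell+x')}{\eta M}=C\eta\Big(1+\frac{x'}\ell\Big).\tag{D.1}$$
By the martingale Bernstein inequality, with probability at least $1-2e^{-x'}$,
$$\big|\hat D_k(V)-\langle\bar u,\nabla\mathcal R(\hat\beta_{(k)})\rangle\big|\le C\Big(\sqrt{\frac{x'}M}+\frac{x'}M\Big).\tag{D.2}$$

Both $\bar u$ and $e_k$ are supported on $\mathcal A_k$, where $\nabla\mathcal R(\beta^*_{(k)})$ vanishes. Lemma 1(ii) and $\|\bar u\|_2\le\rho$ therefore give
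$$\big|\langle\bar u,\nabla\mathcal R(\hat\beta_{(k)})\rangle-\langle a,e_k\rangle\big|\le\|(a-H\bar u)_{\mathcal A_k}\|_\infty\|e_k\|_1+C\|e_k\|_2^{1+\alpha}.$$
Combining this with (D.1) and (D.2) proves the lemma. ∎

## References

- Ando, T. and Li, K.-C. (2014). A model-averaging approach for high-dimensional regression. *J. Amer. Statist. Assoc.* 109.
- Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.
- Bradic, J., Chernozhukov, V., Newey, W. K. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.
- Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Frostig, R., Ge, R., Kakade, S. M. and Sidford, A. (2015). Competing with the empirical risk minimizer in a single pass. *COLT*.
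- Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
- Hansen, B. E. (2007). Least squares model averaging. *Econometrica* 75.
- He, B., Ma, S., Zhang, X. and Zhu, L.-X. (2023). Rank-based greedy model averaging for high-dimensional survival data. *J. Amer. Statist. Assoc.* 118.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Statist.* 4.
- Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.
- Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *J. Amer. Statist. Assoc.* 114.
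- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Léonard, L., Pircalabelu, E. and von Sachs, R. (2025). High-dimensional inference for model averaging estimators. *Statistica Sinica*, preprint SS-2025-0211.
- Liang, L. and Tan, Z. (2025). Debiased prediction inference with non-sparse loadings in misspecified high-dimensional regression models. arXiv:2507.10944.
- Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.
- Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
- van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wan, Z., Fang, F. and Jiang, B. (2025). High-dimensional model averaging via cross-validation. arXiv:2506.08451.
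- Yu, D., Li, W. and Zhang, X. (2026). Optimal model averaging for high-dimensional models and scaling law. arXiv:2612.20667.
- Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.
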